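# Inapproximability of Optimal Transport for Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the Wasserstein distance between two probabilistic circuits (PCs) can be approximated. Ciotinga and Choi stated that the $\infty$-Wasserstein distance between PCs over $n$ Boolean variables is coNP-hard to compute exactly, and asked about finite orders $p$. We show that, under the Hamming metric, this distance is PSPACE-hard to approximate within $n^{1-\varepsilon}$, even for compatible and deterministic circuits, while a factor $n$ is achievable. For variables in $\{0,\dots,L\}$ and every order $p>1$, we show that every factor below $L^{1-1/p}$ is hard, already for deterministic mixtures of product distributions. A randomized algorithm matches this exactly at $p=\infty$, and up to $O((n\log 2L)^{1/p})$ otherwise. With Gaussian inputs and $1<p<\infty$, even an exponential factor is PSPACE-hard. Finally, for deterministic Boolean circuits that need not be compatible, every constant factor is NP-hard at every finite order, including $p=1$.

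## 1 Introduction

The Wasserstein distance compares two distributions by the cost of moving one onto the other. It accounts for the geometry of the sample space, which has made it a standard objective in generative modeling (Arjovsky et al., 2017) and robust learning (Ciotinga et al., 2026).

In high dimension its exact value is expensive. Taşkesen et al. (2023) proved #P-hardness already between a product distribution and a two-point distribution. Their reduction needs exponentially small error, however, and they give a pseudo-polynomial approximation scheme for the same instances. Exact hardness alone thus says little about whether a useful estimate can be computed.

This question is natural for probabilistic circuits (Choi et al., 2020), where structure makes other comparisons tractable. The Kullback–Leibler divergence between compatible deterministic PCs can be computed exactly (Vergari et al., 2021). Their total variation distance is #P-hard, yet it has a fully polynomial randomized approximation scheme, even without determinism (Bhattacharyya et al., 2026). For optimal transport, Ciotinga and Choi (2025) stated coNP-hardness at order $\infty$, left finite orders open, and introduced a tractable upper bound $\mathsf{CW}_p$ for compatible circuits. We know of no published result that excludes an approximation scheme at any finite order.

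This paper proves inapproximability (i) for compatible circuits at every order $p>1$ (Section 3) and (ii) for general deterministic Boolean circuits at every finite order (Section 4). In the table, $\mathsf W_p$ uses the $\ell_p$ norm, $\mathsf H_p$ uses the Hamming metric, and $N$ is the input length.

| Circuits | Distance | Hard factor | Achievable factor |
|---|---|---|---|
| compatible, Boolean | $\mathsf H_\infty$ | $n^{1-\varepsilon}$ (PSPACE) | $n$ |
| compatible, Boolean | $\mathsf H_p$, $1<p<\infty$ | $n^{1-1/p-\varepsilon}$ (NP) | $O(n)$ |
| compatible, $\{0,\dots,L\}$ | $\mathsf W_\infty$ | below $L$ (PSPACE) | $L$ |
| compatible, $\{0,\dots,L\}$ | $\mathsf W_p$, $1<p<\infty$ | below $L^{1-1/p}$ (NP) | $O((n\log 2L)^{1/p}L^{1-1/p})$ |
| compatible, Gaussian | $\mathsf W_p$, $1<p<\infty$ | $2^{N^{1-\varepsilon}}$ (PSPACE) | not studied |
| deterministic, Boolean | $\mathsf W_p$, $1\le p<\infty$ | every constant (NP) | not studied |

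## 2 Preliminaries

We write $n$ for the number of variables and $N$ for the bit length of the input. Parameters are rationals written in binary, and a finite order $p$ is a fixed rational. To *approximate $W$ within $\alpha$* is to output a number in $[W,\alpha W]$.

**Wasserstein Distances.** Let $\Gamma(P,Q)$ be the set of couplings of $P$ and $Q$. For $1\le p<\infty$, define
$$
\mathsf W_p^p(P,Q)=\inf_{\gamma\in\Gamma(P,Q)}\mathbb E_\gamma\|x-y\|_p^p,
\qquad
\mathsf H_p^p(P,Q)=\inf_{\gamma\in\Gamma(P,Q)}\mathbb E_\gamma\|x-y\|_1^p .
$$
The distances $\mathsf W_\infty$ and $\mathsf H_\infty$ minimize the essential supremum of $\|x-y\|_\infty$ and $\|x-y\|_1$, respectively. The family $\mathsf W_p$ is the one used by Ciotinga and Choi. On Boolean variables, $\mathsf H_p$ is the $p$-Wasserstein distance of the Hamming metric, and $\mathsf W_p^p=\mathsf W_1=\mathsf H_1$ for finite $p$.

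**Probabilistic Circuits.** A PC is a directed acyclic graph whose input nodes are univariate distributions, whose sum nodes take mixtures, and whose product nodes take products. The *scope* of a node is the set of variables below it. All our PCs are *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes).

A PC is *deterministic* if the children of each sum have disjoint supports. It is *structured-decomposable* if all its products follow one hierarchical partition of the variables. Two PCs are *compatible* if they follow the same one. A *mixture of products* is a single sum of products of input nodes; any two of these are compatible.

An input distribution on $\{0,\dots,L\}$ is given by a list of intervals with a constant probability on each. This includes ordinary probability tables.

**Hard Problems.** Our reductions start from two published results.

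**Fact 1** (Hearn and Demaine, 2005, 2009). *Given a cubic graph with edge weights in $\{1,2\}$, call an orientation legal if every vertex has incoming weight at least $2$. It is PSPACE-complete to decide whether one given legal orientation can be turned into another by reversing one edge at a time, staying legal throughout.*

**Fact 2** (PCP theorem, in the form of Feige, 1998). *Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\beta>0$, it is NP-hard to distinguish satisfiable formulas from **far** formulas, for which every assignment falsifies at least a $\beta$ fraction of the clauses.*

## 3 Optimal Transport between Compatible Circuits

We begin with the setting of Theorem 1 of Ciotinga and Choi (2025): order $\infty$ and Boolean variables. That theorem does not name its ground norm, and the choice matters. In the maximum norm, $\mathsf W_\infty(P,Q)$ is just the indicator of $P\ne Q$. This can be computed in randomized polynomial time (Proposition 3), so it is not coNP-hard unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Hardness therefore needs another norm or a third value, and we treat both cases.

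**Theorem 1.** *Fix $\varepsilon>0$. The following hold for compatible, deterministic, structured-decomposable PCs $P,Q$ over $n$ Boolean variables.*

1. *It is PSPACE-hard to distinguish $\mathsf H_\infty(P,Q)=1$ from $\mathsf H_\infty(P,Q)>n^{1-\varepsilon}$, for $\varepsilon<1$.*
2. *For $1<p<\infty$ and $\varepsilon<1-1/p$, it is NP-hard to approximate $\mathsf H_p(P,Q)$ within $n^{1-1/p-\varepsilon}$.*

Since $\|x-y\|_q^q=\|x-y\|_1$ on Boolean vectors, part 1 covers every $\ell_q$ ground norm with $q<\infty$, after taking $q$-th roots. With three or more values per variable, circuits of depth two suffice.

**Theorem 2.** *The following hold for deterministic mixtures of products $P,Q$ on $\{0,\dots,L\}^n$.*

1. *For each fixed $L\ge2$, it is PSPACE-hard to distinguish $\mathsf W_\infty(P,Q)=1$ from $\mathsf W_\infty(P,Q)=L$.*
2. *For each fixed $L\ge2$ and $1<p<\infty$, it is NP-hard to approximate $\mathsf W_p(P,Q)$ within any constant smaller than $L^{1-1/p}$. This remains true if $\mathsf W_1(P,Q)$ is supplied with the input.*
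3. *If $L$ is given in binary, then for $1<p\le\infty$ and all fixed $c,\varepsilon>0$, it is PSPACE-hard to approximate $\mathsf W_p(P,Q)$ within $n^cL^{1-1/p-\varepsilon}$.*

The idea is that, for $p>1$, mass shared by $P$ and $Q$ can act as a relay. Moving $L$ consecutive atoms by one step each costs $L$, whereas moving one atom by $L$ steps costs $L^p$. The distance therefore detects whether the shared support connects two given points, and a small circuit can make that question hard. The proofs are in Appendix A.3.

### 3.1 Move Graphs: A Source of Hard Instances

**Definition 1** (Move graph). A *move* is a word in $\{0,1,*,\diamond\}^n$ with exactly one $\diamond$. It describes all edges of the cube $\{0,1\}^n$ that flip the $\diamond$ coordinate and agree with the word at its entries $0$ and $1$. A *move graph* $G$ is a graph on $\{0,1\}^n$ given by a list of moves with pairwise disjoint edge sets.

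**Definition 2** (Relay pair). Let $G$ be a move graph, $s\ne t$ two vertices, and $L\ge2$. Let $S=S_L(G)$ consist of $\{0,L\}^n$ and all integer points of the segments $[Lu,Lv]$ for edges $uv$ of $G$. The *relay pair* is
$$
P=\mathrm{Uniform}(S\setminus\{Lt\}),\qquad Q=\mathrm{Uniform}(S\setminus\{Ls\}).
$$
We put $\delta=1/(|S|-1)$. A *chain* is any sequence $Ls=z_0,z_1,\dots,z_k=Lt$ of distinct points of $S$.

Consecutive points of a chain may be far apart. Transport for a relay pair amounts to choosing the cheapest chain (proof in Appendix A.1).

**Proposition 1.**

1. *$P$ and $Q$ are deterministic mixtures of products, constructible in time polynomial in $\log L$ and the description of $G$.*
2. *For any norm and $1\le p<\infty$,*
$$
\min_{\gamma\in\Gamma(P,Q)}\mathbb E_\gamma\|x-y\|^p=\delta\min_{\text{chains}}\sum_j\|z_j-z_{j-1}\|^p .
$$
*At order $\infty$, the optimal value is $\min_{\text{chains}}\max_j\|z_j-z_{j-1}\|$.*
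3. *Points of $S$ that come from different components of $G$ are at $\ell_\infty$ distance $L$.*

Part 2 is the classical encoding of shortest paths as assignments (Hoffman and Markowitz, 1963). Connectivity is also known to be PSPACE-hard for graphs whose edge relation is a decision diagram (Feigenbaum et al., 1998). Here the cost is a fixed norm, and the whole graph is carried by the support of a depth-two circuit.

For fixed $L$ and finite $p$, disconnecting $s$ from $t$ is not enough, because one long step contributes little to a long chain. To reach the constant $L^{1-1/p}$, we force almost every coordinate to take a long step (proof in Appendix A.2).

**Proposition 2.** *Fix $\eta\in(0,1)$. From a formula as in Fact 2, one can construct in polynomial time a move graph $G$ and vertices $s,t$ at Hamming distance $T$ with the following properties.*

1. *If the formula is satisfiable, $G$ has an $s$–$t$ path of length at most $(1+\eta)T$.*
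2. *If the formula is far, $s$ and $t$ are disconnected. Moreover, for all $L\ge2$ and $1\le p<\infty$, every chain in $S_L(G)$ satisfies*
$$
\sum_j\|z_j-z_{j-1}\|_p^p\ge(1-4\eta L^{p-1})\,TL^p .
$$

### 3.2 Tractable Approximation of $\mathsf W_p$

We next examine how tight these bounds are. Integers $0\le a\le L$ satisfy $a\le a^p\le L^{p-1}a$, so
$$
\mathsf W_1\le \mathsf W_p^p\le L^{p-1}\mathsf W_1 . \tag{1}
$$
When $\mathsf W_1$ is supplied, the constant in Theorem 2(2) is therefore exactly optimal. Without that information we have the following bounds (proof in Appendix A.4).

**Proposition 3.** *Let $P,Q$ be PCs on $\{0,\dots,L\}^n$.*

1. *Deciding whether $\mathsf W_\infty\le r$, or whether $\mathsf H_\infty\le r$, is in PSPACE.*
2. *In randomized polynomial time, $\mathsf W_\infty$ can be approximated within $L$, and for $L=1$, $\mathsf H_\infty$ can be approximated within $n$.*
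3. *If $P,Q$ are compatible and $1\le p<\infty$, a randomized algorithm using $\mathrm{poly}(N)$ arithmetic operations approximates $\mathsf W_p$ within $O((n\log 2L)^{1/p}L^{1-1/p})$. For $L=1$, such an algorithm approximates $\mathsf H_p$ within $O(n)$.*

The algorithms combine known tools: randomized identity testing (Blum et al., 1980), randomly shifted grids (Charikar, 2002; Indyk and Thaper, 2003), and the total variation algorithm of Bhattacharyya et al. (2026).

It follows that the threshold problems at order $\infty$ are PSPACE-complete, and that $1-1/p$ is the optimal exponent of $L$. For $L$ in binary, a factor polynomial in $N$ is achievable at $p=1$ and is PSPACE-hard at every $p>1$.

### 3.3 Relation to Distances between Gaussian Circuits

For Gaussian inputs, the standard substitutes for $\mathsf W_2$ are the mixture distance of Delon and Desolneux (2020) and the circuit distance $\mathsf{CW}_2$. Both are upper bounds obtained by restricting the couplings, and Ciotinga and Choi suggest enlarging the family of couplings to tighten theirs. The next theorem limits the worst-case guarantee of every such approach that runs in polynomial time.

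**Theorem 3.** *Fix $1<p<\infty$ and $\varepsilon>0$. For compatible PCs with univariate Gaussian inputs, it is PSPACE-hard to approximate $\mathsf W_p$ within $2^{N^{1-\varepsilon}}$. This holds for circuits of depth three whose inputs share one variance and have means in $\{0,1,2,3\}$.*

The proof centers a Gaussian at each point of $S_3(G)$. Neighboring Gaussians overlap enough to relay a tiny mass in exponentially many short steps, while Gaussians from different components do not. This is related to the known description of $\mathsf W_2$, under small perturbations, as a weighted negative Sobolev norm (see Peyre, 2018). Appendix A.5 gives a direct argument.

## 4 Optimal Transport without Compatibility

Relays save nothing when the cost is a metric. They therefore say nothing about $\mathsf W_1$, or about $\mathsf W_p=\mathsf W_1^{1/p}$ on Boolean variables. This is the setting of the open question of Ciotinga and Choi, and it needs a different construction.

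**Theorem 4.** *Fix $1\le p<\infty$. For deterministic PCs with $O(n)$ edges over $n$ Boolean variables, it is NP-hard to approximate $\mathsf W_p$ within any constant. Moreover, for some $c>0$, no polynomial-time algorithm achieves the factor $n^{c/\log\log n}$, unless 3-SAT on $\nu$ variables can be solved in time $2^{o(\nu)}$.*

The first step creates a small gap. We encode a formula as a problem of assigning each edge of a graph to one of its endpoints, as in constraint logic (Hearn and Demaine, 2005). In a coupling, an endpoint claims an edge by copying a random label from $x$ to $y$. If both endpoints claim it, two independent labels coincide, and the marginal constraints make this rare.

**Proposition 4.** *There are constants $\theta>0$ and $B$ with the following property. From a formula as in Fact 2 with $m$ clauses, one can construct in polynomial time a number $a\in(0,1)$ and distributions $\mu_0,\mu_1$ on $\{0,1\}^d$, where $m\le d=O(m)$, such that:*

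1. *their supports are disjoint, and each is a product over its own partition into blocks of at most $B$ bits;*
2. *$\mathsf W_1(\mu_0,\mu_1)=ad$ if the formula is satisfiable;*
3. *$\mathsf W_1(\mu_0,\mu_1)\ge(a+4\theta)d$ if the formula is far.*

The second step repeatedly replaces each bit $b$ by a fresh sample from $\mu_b$. This follows the self-composition that Arora et al. (1997) used for the nearest codeword problem. In our setting the gap concerns the distributions rather than their supports, so we use concentration of measure to show that it multiplies. The proofs are in Appendices A.6 and A.7.

## 5 Conclusion

Compatibility and determinism make the Kullback–Leibler divergence tractable, but they do not permit an approximation scheme for Wasserstein distances of order above one, under standard complexity assumptions. We found the exact approximation threshold for $\mathsf W_\infty$, the optimal exponent of $n$ for $\mathsf H_\infty$, and the optimal exponent of $L$ at every order. Gaussian inputs make even exponential factors hard. Without compatibility, constant factors are hard on Boolean variables at every finite order.

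We do not settle the approximability of $\mathsf W_1$ between *compatible* circuits. Our algorithm gives the factor $O(n\log 2L)$, and our lower bounds do not apply to that case. By (1), any improvement there would improve the upper bound at every finite order.

## Appendix A: Proofs

In every reduction we may assume that the instance is larger than any fixed constant.

### A.1 Proof of the Properties of Relay Pairs (Proposition 1)

*Part 1.* The interior integer points of the edges described by one move form a product set. Its factors are $\{0\}$, $\{L\}$, $\{0,L\}$ and $\{1,\dots,L-1\}$, for the symbols $0$, $1$, $*$ and $\diamond$ respectively. An interior point determines its edge, so different moves give disjoint sets.

The set $\{0,L\}^n\setminus\{Lt\}$ splits into $n$ product sets, according to the first coordinate that differs from $Lt$. Thus $S\setminus\{Lt\}$ is a disjoint union of product sets. Mixing their uniform distributions, with weights proportional to their sizes, gives $P$. The same construction gives $Q$.

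*Part 2.* A coupling of $P$ and $Q$ is $\delta$ times a doubly stochastic matrix. By Birkhoff's theorem it is a mixture of bijections
$$
\sigma:S\setminus\{Lt\}\to S\setminus\{Ls\}.
$$
Both the expected cost and the maximum cost are therefore minimized by a bijection.

Since $\sigma$ is injective and never takes the value $Ls$, the sequence $Ls,\sigma(Ls),\sigma^2(Ls),\dots$ has no repetition. It must end at $Lt$, so it is a chain, and all its steps are paid for by $\sigma$. Conversely, a chain defines a bijection that sends $z_{j-1}$ to $z_j$ and fixes all points outside the chain.

*Part 3.* Each point of $S$ lies on a scaled vertex or edge of $G$, which is a face of $[0,L]^n$. Faces from different components are disjoint. A face is a product of factors $\{0\}$, $\{L\}$ and $[0,L]$. Two disjoint faces therefore have a coordinate that equals $0$ on one and $L$ on the other. ∎

### A.2 Proof that Almost Every Coordinate Must Jump (Proposition 2)

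**Construction.** Choose a constant $r$ with $(1-\beta)^r\le\eta$. Let $C_1,\dots,C_M$ be the conjunctions of all ordered $r$-tuples of clauses. Each depends on at most $3r$ of the formula's $\nu$ variables. If the formula is far, no assignment satisfies more than $\eta M$ of them. Extend the list periodically by $C_{j+M}=C_j$.

For each variable of the formula, take a *block* of $M$ coordinates. Add $T=\lceil2\nu M/\eta\rceil$ *clock* coordinates, numbered $1,\dots,T$. The moves are as follows.

- A block coordinate may flip when the clock is all zeros or all ones.
- Clock coordinate $j$ may flip when the earlier clock coordinates are $1$, the later ones are $0$, and the blocks of the variables of $C_j$ are each constant, with values satisfying $C_j$.

This takes two disjoint moves per block coordinate and at most $2^{3r}$ disjoint moves per clock coordinate. Let $s$ be all zeros. Let $t$ have ones on the clock and zeros elsewhere.

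**Satisfiable formulas.** Write a satisfying assignment into the blocks, flip the clock coordinates in order, and erase the blocks. This path has length at most $T+2\nu M\le(1+\eta)T$.

**Far formulas.** Suppose there were an $s$–$t$ path. Consider its part from the last time the clock is all zeros to the next time the clock is all ones. During this part the blocks do not change, and every clock coordinate flips. As $T\ge M$, one assignment would satisfy every $C_j$. Hence $s$ and $t$ are disconnected.

Now take a chain $z_0,\dots,z_k$. We may assume that its cost $\sum_i\|z_i-z_{i-1}\|_p^p$ is at most $TL^p$. Its points are integral, so
$$
\lambda_i:=\sum_{l=1}^{i}\|z_l-z_{l-1}\|_1\le TL^p .
$$
Group the points by the value of $\lfloor\lambda_i/(ML)\rfloor$. There are at most $1+TL^{p-1}/M\le2TL^{p-1}/M$ groups. Two points in one group are at $\ell_1$ distance less than $ML$.

Say that clock coordinate $j$ is *open* at a point if its value there is strictly between $0$ and $L$. Such a point lies on an edge that flips $j$, so it meets the scaled conditions of the second kind of move. We make two observations about a fixed group.

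First, no block is all $0$ at one point of the group and all $L$ at another, since those points would be at distance at least $ML$. Set a variable to true exactly when its block is all $L$ at some point of the group. This one assignment satisfies $C_j$ for every $j$ that is open in the group.

Second, suppose $j<j'$ are both open in the group. The clock coordinates strictly between them equal $0$ where $j$ is open and $L$ where $j'$ is open. Hence $(j'-j-1)L<ML$, so $j'-j\le M$. The open indices thus lie among $M+1$ consecutive integers, in which each residue modulo $M$ occurs at most twice.

Together, these observations show that at most $2\eta M$ clock coordinates are open in the group. Over the whole chain, at most $4\eta L^{p-1}T$ are ever open. Every other clock coordinate goes from $0$ to $L$ without taking an intermediate value, and contributes at least $L^p$ to the cost. ∎

### A.3 Hardness Proofs for Discrete Compatible Circuits (Theorems 1 and 2)

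**Connectivity in move graphs is PSPACE-hard.** Take an instance of Fact 1 with $n$ edges, and encode orientations as points of $\{0,1\}^n$. Consider an edge $e$ and an orientation of the at most four edges adjacent to it. Include the move that flips $e$ under this orientation if both endpoints of $e$ have incoming weight at least $2$ for both directions of $e$.

This gives at most $16n$ disjoint moves. A move preserves legality, and two legal orientations that differ in one edge are joined by a move. The given orientations $s\ne t$ are therefore connected in $G$ exactly when the instance is positive.

By Proposition 1, every relay pair satisfies the following, where $\mathsf D$ stands for either $\mathsf W$ or $\mathsf H$:
$$
\begin{aligned}
\operatorname{dist}_G(s,t)=\ell<\infty&\ \Longrightarrow\ \mathsf D_\infty=1,\quad \mathsf D_p^p\le\delta\ell L,\\
s,t\text{ disconnected}&\ \Longrightarrow\ \mathsf D_\infty\ge L,\quad \mathsf D_p^p\ge\delta L^p .
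\end{aligned}\tag{2}
$$
Indeed, a shortest path gives a chain of $\ell L$ axis-parallel unit steps. If there is no path, every chain has a step between different components.

**Proof of Theorem 2.** Part 1 follows from (2) for the graph above, since $\mathsf W_\infty\le L$ always holds.

For part 3, use the same graph with $L=2^{n^2}$. As $\ell<2^n$, the ratio between the two cases is at least $2^{-n/p}L^{1-1/p}$. This exceeds $n^cL^{1-1/p-\varepsilon}$ for large $n$.

For part 2, use the graph of Proposition 2. By Proposition 1,
$$
\mathsf W_p^p\le\delta(1+\eta)TL
\qquad\text{or}\qquad
\mathsf W_p^p\ge\delta(1-4\eta L^{p-1})TL^p,
$$
according to whether the formula is satisfiable or far. The resulting ratio for $\mathsf W_p$ tends to $L^{1-1/p}$ as $\eta\to0$. For the $\ell_1$ cost, the one-step chain is optimal by the triangle inequality. Thus $\mathsf W_1=\delta TL$ in both cases, and the reduction can supply this value. ∎

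**Proof of Theorem 1.** Take $L=(2n)^C$ for an integer $C>1/\varepsilon$. Encode each value $a\in\{0,\dots,L\}$ by the string $1^a0^{L-a}$. This turns $\ell_1$ distance into Hamming distance on $n'=nL$ bits, so it preserves every $\mathsf H_p$.

In the circuits, replace each input node by a sum, over the values in its support, of the corresponding products of $L$ indicators. The resulting circuits have polynomial size and are deterministic. Both split the bits first into $n$ groups and then into singletons, so they are compatible and structured-decomposable.

For part 1, use the PSPACE-hard graph. By (2), $\mathsf H_\infty$ is either $1$ or at least $L$, and $L>(n')^{1-\varepsilon}$ because $L^\varepsilon>n$.

For part 2, use Proposition 2 with $\eta=1/2$. In the satisfiable case $\ell\le2T\le2n$, and in the far case $s,t$ are disconnected. By (2), the ratio for $\mathsf H_p$ is at least
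$$
\frac{L^{1-1/p}}{(2n)^{1/p}}\ \ge\ \frac{(n')^{1-1/p}}{2n}\ >\ (n')^{1-1/p-\varepsilon}. \qquad ∎
$$

### A.4 Proof of the Upper Bounds (Proposition 3)

*Part 1.* Let $D$ be the product of the denominators of all parameters of both circuits. By decomposability, each term in the expansion of a circuit uses each parameter at most once. Hence $DP(x)$ and $DQ(y)$ are integers.

Form a bipartite graph with $DP(x)$ copies of each $x$ on one side and $DQ(y)$ copies of each $y$ on the other. Join copies whose distance is at most $r$. By Birkhoff's theorem, a coupling supported on such pairs exists exactly when this graph has a perfect matching.

The graph has $2^{\mathrm{poly}(N)}$ vertices, and each entry of its adjacency matrix can be computed in polynomial space. Bipartite perfect matching has uniform circuits of quasi-polynomial size and polylogarithmic depth (Fenner et al., 2016), so it is decidable in polylogarithmic space. Running that algorithm, and recomputing entries on demand, takes space $\mathrm{poly}(N)$.

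*Part 2.* Split the range of each variable into polynomially many intervals on which all its input distributions, in both circuits, are constant. Both $P$ and $Q$ are constant on each product of these intervals. Merging each interval into a single value therefore preserves total variation distance, and in particular equality.

Replace an input $f$ on variable $i$ by the linear form $\sum_If(I)t_{i,I}$, where $f(I)$ is the mass of interval $I$. By smoothness and decomposability, the circuit for $P$ now computes
$$
\sum_{I_1,\dots,I_n}P(I_1\times\dots\times I_n)\prod_it_{i,I_i},
$$
and likewise for $Q$. These polynomials have degree $n$ and coincide exactly when $P=Q$. By the Schwartz–Zippel lemma, evaluating them at random integers in $\{1,\dots,4n\}$ detects a difference with probability at least $3/4$.

Output $0$ if no difference is found, and $L$ otherwise. This is correct because $P\ne Q$ implies $1\le\mathsf W_\infty\le L$. For $L=1$, use $1\le\mathsf H_\infty\le n$ in the same way.

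*Part 3.* We use Theorem 4.1 of Bhattacharyya et al. (2026). For smooth, decomposable PCs that follow a common binary hierarchical partition and have inputs given as tables, it estimates $d_{\mathrm{TV}}$ within $1\pm\epsilon$, with failure probability $\rho$. The number of arithmetic operations is polynomial in the input size, $1/\epsilon$ and $\log(1/\rho)$. Compatible circuits take this form once their products are binarized in the same way.

For $L=1$, the claim about $\mathsf H_p$ follows from $d_{\mathrm{TV}}\le\mathsf H_p^p\le n^pd_{\mathrm{TV}}$. For $\mathsf W_p$, it suffices by (1) to approximate $\mathsf W_1$ within $O(n\log2L)$.

Let $J=\lceil\log_2(L+1)\rceil$, and draw $u$ uniformly from $\{0,\dots,2^J-1\}^n$. For $0\le j\le J+1$, put $c_j(x)=\lfloor(x+u)/2^j\rfloor$, coordinatewise. The level sets of these maps form nested partitions into cells, with $c_0$ injective and $c_{J+1}$ constant. Let $\tau_j$ be the total variation distance between the images of $P$ and $Q$ under $c_j$, and set
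$$
\Phi=\sum_{j=0}^J2^j\tau_j .
$$

For fixed $x,y$ and $j\le J$, we have $\Pr_u[c_j(x)\ne c_j(y)]\le2^{-j}\|x-y\|_1$. Averaging over an optimal coupling gives $\mathbb E\,\Phi\le(J+1)\mathsf W_1$.

Conversely, match as much mass as possible inside the cells of level $0$, then inside those of level $1$, and so on. The mass still unmatched after level $j$ is $\tau_j$. Mass matched at level $j+1$ moves at most $n2^{j+1}$ in $\ell_1$. Hence $\mathsf W_1\le2n\Phi$. By Markov's inequality, with probability at least $9/10$,
$$
\mathsf W_1\le2n\Phi\le20n(J+1)\mathsf W_1 .
$$

To estimate $\tau_j$, apply $c_j$ to the input nodes of both circuits. Each input remains piecewise constant with polynomially many pieces. Merge intervals as in part 2, and apply the cited algorithm with $\epsilon=1/2$ and $\rho=1/(10(J+1))$. With probability at least $4/5$, a fixed multiple of the resulting estimate of $n\Phi$ approximates $\mathsf W_1$ within $O(n\log 2L)$. ∎

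### A.5 Hardness Proof for Gaussian Inputs (Theorem 3)

**Construction.** Take the PSPACE-hard instance $(G,s,t)$ of Appendix A.3, and let $S=S_3(G)$, so that $|S|\le4^n$. Let $h=n^C$ for a large integer constant $C\ge2$. Write $g_z$ for the density of $\mathcal N(z,I/(4h))$. Put $\Lambda=2\cdot4^h$ and $Z=\Lambda|S|+1$, and define
$$
ZP=\Lambda\sum_{z\in S}g_z+g_{3s},\qquad ZQ=\Lambda\sum_{z\in S}g_z+g_{3t}.
$$
The set $S$ is a disjoint union of $O(n)$ product sets with factors $\{0\}$, $\{3\}$, $\{0,3\}$ and $\{1,2\}$. Thus $P$ and $Q$ are sums of products of univariate mixtures of at most two Gaussians. They are compatible, and $N\le n^{c_0}h$ for an absolute constant $c_0$.

**Connected case.** Take a chain $z_0,\dots,z_k$ of axis-parallel unit steps, with $k<4^n$. If $\|z-z'\|_2=1$ and $u=(1-\lambda)z+\lambda z'$ with $0\le\lambda\le1$, then expanding the squares gives
$$
g_u=e^{2h\lambda(1-\lambda)}g_z^{1-\lambda}g_{z'}^{\lambda}\le2^h(g_z+g_{z'}).
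$$
Divide each step of the chain into $K=2^h$ equal parts, obtaining points $u_0=3s,\dots,u_{kK}=3t$. Each $z_i$ is an endpoint of at most two steps, so
$$
\sum_{j=1}^{kK-1}g_{u_j}\le2K\,2^h\sum_{z\in S}g_z=\Lambda\sum_{z\in S}g_z .
$$
Consequently there is a nonnegative function $R$ with
$$
ZP=R+\sum_{j=0}^{kK-1}g_{u_j},\qquad ZQ=R+\sum_{j=1}^{kK}g_{u_j}.
$$
Leave $R$ in place, and translate each $g_{u_j}$ to $g_{u_{j+1}}$. This coupling shows that
$$
Z\,\mathsf W_p^p\le kK\cdot K^{-p}\le4^n2^{-(p-1)h}.
$$

**Disconnected case.** Let $A\subset S$ be the set of points from the component of $s$. Let $U$ and $V$ be the sets of points of $\mathbb R^n$ within $\ell_\infty$ distance $1$ of $A$ and of $S\setminus A$, respectively. By Proposition 1(3), $U$ and $V$ are at distance at least $1$.

Each $g_z$ puts mass at most $\rho=2ne^{-2h}$ on $\{x:\|x-z\|_\infty>1\}$. Since $3s\in A$ and $3t\notin A$,
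$$
ZP(U)+ZQ(V)\ge(1-\rho)(\Lambda|S|+2)=(1-\rho)(Z+1).
$$
Every coupling $\gamma$ satisfies $\gamma(U\times V)\ge P(U)+Q(V)-1$. Therefore
$$
Z\,\mathsf W_p^p\ge1-\rho(Z+1)\ge1-8n4^n(4/e^2)^h\ge\tfrac12
$$
for large $n$.

The ratio of $\mathsf W_p$ between the two cases is at least $2^{((p-1)h-2n-1)/p}$. For $C$ large enough we have $N^{1-\varepsilon}=o(h)$, so this ratio exceeds $2^{N^{1-\varepsilon}}$. ∎

### A.6 Proof of the Initial Gap for Boolean Circuits (Proposition 4)

**Labelings.** Form a graph with one *site* for each variable, each clause, and each occurrence of a literal. Join each occurrence to its variable by a red edge and to its clause by a blue edge. There are $6m$ edges and at most $5m$ sites, each of degree at most five.

Let $q=\lceil12/\beta\rceil$. A *labeling* $x$ assigns a value $x_{v,e}\in\mathbb Z_q$ to every site $v$ and incident edge $e$. Let $\bar P$ be uniform on the labelings in which the two labels of each red edge agree. Let $\bar Q$ be uniform on those in which the two labels of each blue edge agree.

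Given labelings $x,y$, say that $v$ *claims* $e$ if $x_{v,e}=y_{v,e}$. A clause site or occurrence site is *content* if it claims at least one edge. A variable site is *content* if it claims all edges to its positive occurrences, or all edges to its negative occurrences. We write $x_v\sim y_v$ when $v$ is content. This relation depends only on $x_v-y_v\in\mathbb Z_q^{\deg v}$. Let $U(x,y)$ be the number of sites that are not content.

**Satisfiable formulas.** Fix a satisfying assignment and give each edge an owner. At a true occurrence, the occurrence site owns the red edge and the clause owns the blue edge. At a false occurrence, the variable owns the red edge and the occurrence site owns the blue edge. Every site is content if it claims the edges it owns.

For each edge, draw fresh independent uniform values $r,r'\in\mathbb Z_q$. Give the owner the pair of $x$- and $y$-labels $(r,r)$. Give the other endpoint $(r,r')$ if the edge is red, and $(r',r)$ if it is blue. Then $x$ has law $\bar P$, $y$ has law $\bar Q$, and $U=0$.

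**Far formulas.** Let $D(x,y)$ count the edges claimed by both endpoints. Given $x,y$, set a variable to true exactly when its site claims all edges to its negative occurrences. A content variable site then claims all edges to its false occurrences.

Consider a falsified clause whose own site, three occurrence sites and three variable sites are all content. The clause claims the blue edge of some occurrence. The variable claims the red edge of that occurrence, because the occurrence is false. The occurrence site claims one of these two edges, which is thus claimed twice.

Every falsified clause therefore involves a site that is not content or an edge that is claimed twice. A site is involved in at most five clauses, and an edge in one. Hence
$$
5U+D\ge\beta m .
$$

Now take any coupling of $\bar P$ and $\bar Q$. If a red edge is claimed twice, its two $y$-labels agree, which has probability $1/q$ under $\bar Q$. The symmetric statement holds for blue edges. Thus $\mathbb ED\le6m/q\le\beta m/2$, and so $\mathbb EU\ge\beta m/10$.

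**Boolean encoding.** Give site $v$ one bit for each $w\in\mathbb Z_q^{\deg v}$. The total number $d$ of bits satisfies $m\le d\le5q^5m$. Encode $x$ by the bits $\mathbf 1[w=x_v]$, and encode $y$ by the bits $\mathbf 1[w\sim y_v]$. Let $\mu_0$ and $\mu_1$ be the resulting images of $\bar P$ and $\bar Q$.

The encoding of $y_v$ has a number $K_v\ge1$ of ones that does not depend on $y_v$. The Hamming distance at site $v$ is $K_v-1$ if $v$ is content, and $K_v+1$ otherwise. Put $a=\frac1d\sum_v(K_v-1)$. The total distance is then $ad+2U$.

Any coupling of $\mu_0,\mu_1$ lifts to a coupling of $\bar P,\bar Q$, by sampling preimages conditionally on their encodings. Therefore
$$
\mathsf W_1(\mu_0,\mu_1)=ad+2\min_{\gamma\in\Gamma(\bar P,\bar Q)}\mathbb E_\gamma U .
$$
This gives parts 2 and 3 with $\theta=\beta/(100q^5)$.

At an occurrence site $K_v=2q-1>1$, so $a>0$ and the supports are disjoint. Also $a<1$, because $K_v\le q^{\deg v}$. Finally, $\mu_0$ factorizes over the components of the red subgraph, and $\mu_1$ over those of the blue subgraph, with isolated sites counted as components. Each component has at most six sites, so $B=6q^5$ suffices. ∎

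### A.7 Hardness Proof for Boolean Circuits at Every Finite Order (Theorem 4)

Since $\mathsf W_p=\mathsf W_1^{1/p}$ on Boolean variables, it suffices to treat $p=1$.

**Construction.** Take $\mu_0,\mu_1$ from Proposition 4. Let $P_0$ and $Q_0$ be the point masses at the bits $0$ and $1$. Obtain $P_{k+1}$ by drawing $u$ from $P_k$ and replacing each bit $u_i$ by an independent sample from $\mu_{u_i}$. Define $Q_{k+1}$ from $Q_k$ in the same way. Put
$$
w_k=d^{-k}\,\mathsf W_1(P_k,Q_k),\qquad\text{so that } w_0=1 .
$$

Each of $\mu_0,\mu_1$ has a deterministic PC with $O(d)$ edges. It is a product over blocks, where each block is a sum, over the strings in its support, of products of indicators.

To pass from $k$ to $k+1$, replace the two indicator nodes of each variable by copies of these two circuits on $d$ new variables. This preserves smoothness and decomposability. It also preserves determinism: the supports of $\mu_0$ and $\mu_1$ are disjoint, so distinct old assignments give disjoint sets of new assignments. Hence $P_k$ and $Q_k$ have deterministic PCs with $O(n)$ edges on $n=d^k$ variables.

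**Satisfiable formulas.** Take an optimal coupling $(u,v)$ of $P_k,Q_k$. Independently for each $i$, substitute identical samples if $u_i=v_i$, and optimally coupled samples otherwise. This gives $w_{k+1}\le aw_k$, and therefore
$$
w_k\le a^k . \tag{3}
$$

**Far formulas.** By Kantorovich–Rubinstein duality there is a function $\phi$ on $\{0,1\}^d$, $1$-Lipschitz for the Hamming metric, with
$$
\mathbb E_{\mu_0}\phi=0,\qquad \mathbb E_{\mu_1}\phi\ge(a+4\theta)d .
$$
Under either distribution, $\phi$ is a function of independent blocks whose sizes $d_i$ satisfy $\sum_id_i^2\le Bd$. Changing block $i$ changes $\phi$ by at most $d_i$. The bounded differences inequality (McDiarmid, 1989) bounds the probability of a one-sided deviation of size $\lambda$ by $\exp(-2\lambda^2/\sum_id_i^2)$. With $\rho=\exp(-2\theta^2d/B)$, we obtain
$$
\mu_0(\phi>\theta d)\le\rho,\qquad \mu_1\big(\phi<(a+3\theta)d\big)\le\rho .
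$$

Let $b=a+2\theta$. We have $b\le1$, because $\mathsf W_1(\mu_0,\mu_1)\le d$. Draw $\xi$ uniformly from the interval $(\theta d,(a+3\theta)d)$, which has length $bd$, and decode a string $z\in\{0,1\}^d$ as $\mathbf 1[\phi(z)>\xi]$. This decoder has two properties.

- A sample from $\mu_i$ decodes to $i$ except with probability at most $\rho$.
- Fixed strings $z,z'$ decode differently with probability at most $\|z-z'\|_1/(bd)$.

Take an optimal coupling $(x,y)$ of $P_{k+1},Q_{k+1}$, independent of $\xi$. Since the supports of $\mu_0$ and $\mu_1$ are disjoint, $x$ and $y$ determine the strings $u$ and $v$ from which they were generated. The pair $(u,v)$ is a coupling of $P_k,Q_k$.

Let $\hat u,\hat v$ be obtained by decoding each of the $d^k$ segments of $x$ and $y$, with the same $\xi$. Then
$$
d^kw_k\le\mathbb E\|u-\hat u\|_1+\mathbb E\|\hat u-\hat v\|_1+\mathbb E\|\hat v-v\|_1
\le2\rho d^k+\frac{d^{k+1}w_{k+1}}{bd}.
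$$
Thus $w_{k+1}\ge bw_k-2\rho$, and by induction $w_k\ge b^k-2k\rho$. For $k\le\sqrt d$ we have $b^k\ge(2\theta)^{\sqrt d}$, whereas $\rho=e^{-\Omega(d)}$. For large $d$ it follows that
$$
w_k\ge b^k/2\qquad(k\le\sqrt d). \tag{4}
$$

**The gap.** By (3) and (4), the two cases differ by a factor of at least
$$
\tfrac12(b/a)^k\ge\tfrac12(1+2\theta)^k .
$$
For constant $k$ the reduction runs in polynomial time, and $k$ can be chosen so that this factor exceeds any given constant.

For the last claim, start from an arbitrary 3-CNF formula on $\nu$ variables and apply the reduction behind Fact 2. Taking disjoint copies if necessary, we may assume $\nu\le d\le\nu^{O(1)}$. Choose $k=\lfloor\sqrt\nu\rfloor$. Then
$$
n=d^k=2^{O(\sqrt\nu\log\nu)},\qquad \frac{\log n}{\log\log n}\le\frac{k\log d}{\log k}=O(k).
$$
The gap therefore exceeds $n^{c/\log\log n}$ for some constant $c>0$. A polynomial-time approximation within this factor would decide satisfiability in time $2^{O(\sqrt\nu\log\nu)}=2^{o(\nu)}$. ∎
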